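\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Short Proof of a Feedback Stability Result for Strictly Proper Negative Imaginary Systems with Poles at the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a known stability result for real rational systems: a strictly proper negative imaginary system, which may have poles at the origin, is internally stabilized in positive feedback by any strictly negative imaginary system with negative definite DC gain. The proof computes the sign of one scalar, formed from a closed-loop eigenvector, in two ways. It requires no negative imaginary or positive real lemma, no Lyapunov function and no homotopy. An example illustrates the argument.
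\end{abstract}

\section{Introduction}

A flexible structure with force actuators and collocated velocity sensors has a positive real (PR) transfer function, and its feedback stability can be studied using passivity \cite{anderson,brogliato}. With position sensors, the transfer function is typically of relative degree two, and the relevant property is the negative imaginary (NI) property of Lanzon and Petersen \cite{lanzon2008}. Under assumptions on the gains at infinity, they characterized the stability of a positive feedback loop of a stable NI system and a strictly negative imaginary (SNI) system by its DC gain. Nonzero poles on the imaginary axis were admitted in \cite{xiong2010}.

Free body motion and integral action lead to poles at the origin. Mabrok, Kallapur, Petersen and Lanzon \cite[Theorem 1]{mabrok2011} considered a strictly proper NI system $G_1(s)$, with minimal realization $(A_1,B_1,C_1)$ and at most a simple pole at the origin, in positive feedback with an SNI system $G_2(s)$. Their theorem states that the loop is internally stable if $G_2(0)<0$ and $A_1+B_1G_2(0)C_1$ is nonsingular. Their proof takes two storage matrices from the NI and SNI lemmas, the first of which rests on a PR lemma for nonminimal realizations. These are assembled into a Lyapunov matrix, whose definiteness comes from an invariant subspace argument. Two determinant arguments then deal with the imaginary axis.

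Necessary and sufficient conditions which allow double poles at the origin were later obtained in \cite{mabrok2014}, by state space methods, and more generally by Lanzon and Chen \cite{lanzon2017}. Khong, Zhao and Lanzon \cite[Theorem 3]{khong2023} showed that, for strictly proper NI $G_1(s)$ and SNI $G_2(s)$, the condition $G_2(0)<0$ is sufficient by itself. Their deduction is brief, but it starts from the general stability theorem \cite[Theorem 24]{lanzon2017} and from \cite[Lemma 20]{lanzon2017}.

Other approaches to NI stability do not directly give this result. The proof in \cite{khong2018} avoids the NI lemma by using an integral quadratic constraint theorem, based on a homotopy and an indented contour, and it excludes poles at the origin. These poles are also excluded in the Lyapunov proof of \cite{ghallab}. The recent dissipativity theorem of \cite{repasova} applies to NI systems but, as its authors note, does not directly yield asymptotic stability from the SNI property.

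In this paper, we prove the theorem of \cite{mabrok2011} from the definitions, in the stronger form found in \cite{khong2023}. Thus the nonsingularity assumption is dropped and double poles at the origin are allowed. The idea is as follows. If the loop has a mode $e^{\lambda t}$ with $\re\lambda\geq0$ and $\lambda\neq0$, in which $G_1(s)$ has input $ue^{\lambda t}$ and output $ye^{\lambda t}$, then $G_1(s)$ forces $\re[\lambda u^*y]\geq0$ while $G_2(s)$ forces $\re[\lambda u^*y]<0$. For $\lambda=0$, the same conflict occurs for $\re[u^*y]$. The only outside tools are the minimum principle for harmonic functions and basic properties of minimal realizations.

The contribution is this proof, and several of its ingredients are known. Passing between NI and PR systems through a factor of $s$ is standard \cite{xiong2010,mabrok2011}, and symmetric NI systems are described by sign conditions in the right half plane in \cite{ferrante}. Opposing two power inequalities is the idea of the passivity theorem. A closed-loop eigenvector is used in \cite{ghallab} to exclude imaginary eigenvalues after a Lyapunov argument. Here, a small shift of the eigenvalue to the right lets one eigenvector argument cover the whole closed right half plane, including all the poles of $G_1(s)$ on the imaginary axis.

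Section \ref{sec:prelim} contains the definitions and the two sign inequalities. The theorem is proved in Section \ref{sec:main}. An example follows in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

All transfer function matrices are real rational, proper and of size $m\times m$. A bar denotes the complex conjugate and $^*$ the conjugate transpose. Matrix inequalities refer to Hermitian matrices.

\begin{definition}\label{def:NI}
\cite{mabrok2014} A transfer function matrix $G(s)$ is NI if:
\begin{enumerate}
\item It is analytic in $\re s>0$.
\item $j(G(j\omega)-G(j\omega)^*)\geq0$ whenever $\omega>0$ and $j\omega$ is not a pole.
\item Each pole $j\omega_0$ with $\omega_0>0$ is simple, and $K_0=\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\geq0$.
\item The limit $R=\lim_{s\to0}s^2G(s)$ exists, and $R\geq0$.
\end{enumerate}
\end{definition}

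Every system which is NI in the sense of \cite{mabrok2011} satisfies this definition with $R=0$.

\begin{definition}
\cite{lanzon2008} A transfer function matrix $G(s)$ is SNI if it is analytic in $\re s\geq0$ and $j(G(j\omega)-G(j\omega)^*)>0$ for every $\omega>0$.
\end{definition}

The first lemma is a scalar form of the classical imaginary axis test for positive realness; see \cite[Theorem 2.7.2]{anderson}. We include its proof.

\begin{lemma}\label{lem:scalar}
Let $f(s)$ be a proper rational function with complex coefficients and no pole in $\re s>0$. Suppose that its poles on the imaginary axis are simple with positive residues, and that $\re f(j\omega)\geq0$ for all but finitely many real $\omega$. Then $\re f(s)\geq0$ in $\re s>0$. The inequality is strict if $f(s)$ has a pole on the imaginary axis.
\end{lemma}

\begin{proof}
Separate the poles on the axis by writing
\[
f(s)=h(s)+\sum_k\frac{r_k}{s-j\omega_k},\qquad r_k>0.
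\]
Each term of the sum has zero real part on the axis and positive real part in $\re s>0$. The function $h(s)$ is analytic in $\re s\geq0$ and at infinity, and by continuity $\re h\geq0$ on the whole axis, including infinity. The minimum principle for harmonic functions gives $\re h\geq0$ in $\re s>0$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $G_1(s)$ be strictly proper and NI, and let $G_2(s)$ be SNI with $G_2(0)<0$. Then, for $v\in\mathbb{C}^m$,
\begin{align}
\re[s\,v^*G_1(s)v]&\geq0 &&\text{if }\re s>0, \label{eq:sign1}\\
\re[\bar s\,v^*G_2(s)v]&<0 &&\text{if }\re s\geq0,\ s\neq0,\ v\neq0. \label{eq:sign2}
\end{align}
\end{lemma}

\begin{proof}
Let $v\neq0$. The functions
\[
f_1(s)=s\,v^*G_1(s)v,\qquad f_2(s)=-s^{-1}v^*G_2(s)v
\]
are proper and have no pole in $\re s>0$. For $\omega>0$, away from poles,
\begin{align*}
2\re f_1(j\omega)&=\omega\,v^*j(G_1(j\omega)-G_1(j\omega)^*)v\geq0,\\
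2\re f_2(j\omega)&=\omega^{-1}v^*j(G_2(j\omega)-G_2(j\omega)^*)v>0.
\end{align*}
Any pole of $f_1$ at $j\omega_0$ with $\omega_0>0$, or at the origin, is simple and has the positive residue $\omega_0v^*K_0v$ or $v^*Rv$, respectively. The only pole of $f_2$ on the axis is a simple pole at the origin, with residue $-v^*G_2(0)v>0$. The same signs hold at negative frequencies, since replacing $v$ by $\bar v$ turns $f_i(s)$ into $\overline{f_i(\bar s)}$.

Lemma \ref{lem:scalar} now gives $\re f_1\geq0$ and $\re f_2>0$ in $\re s>0$. We have also seen that $\re f_2>0$ on the axis for $s\neq0$. As $\bar s\,v^*G_2(s)v=-|s|^2f_2(s)$, this proves the lemma.
\end{proof}

\section{Main results}
\label{sec:main}

Let $(A_1,B_1,C_1,0)$ and $(A_2,B_2,C_2,D_2)$ be minimal realizations of $G_1(s)$ and $G_2(s)$. Their positive feedback interconnection is well posed. It is internally stable when its state matrix
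\[
\breve A=\begin{bmatrix}A_1+B_1D_2C_1&B_1C_2\\ B_2C_1&A_2\end{bmatrix}
\]
is Hurwitz. We use the following textbook consequences of minimality \cite[Chapter 3]{zhou}. The eigenvalues of $A_i$ are the poles of $G_i(s)$. No eigenvector of $A_1$ lies in the null space of $C_1$ (observability). The matrix $[\,\lambda I-A_1\ \ B_1\,]$ has full row rank for every $\lambda\in\mathbb{C}$ (controllability).

\begin{theorem}\label{thm:main}
Let $G_1(s)$ be strictly proper and NI, and let $G_2(s)$ be SNI with $G_2(0)<0$. Then their positive feedback interconnection is internally stable.
\end{theorem}

\begin{proof}
Suppose that $\breve A$ has an eigenvalue $\lambda$ with $\re\lambda\geq0$ and eigenvector $(x_1,x_2)$. With $y=C_1x_1$ and $u=C_2x_2+D_2y$, the eigenvalue equation reads
\begin{equation}\label{eq:eig}
(\lambda I-A_1)x_1=B_1u,\qquad(\lambda I-A_2)x_2=B_2y.
\end{equation}
Since $A_2$ is Hurwitz, $u=G_2(\lambda)y$. Moreover $y\neq0$. Otherwise $x_2=0$ and $u=0$, and $x_1$ would be an eigenvector of $A_1$ with $C_1x_1=0$.

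We now shift the first equation in \eqref{eq:eig} into the open right half plane. By controllability, there are matrices $X$ and $U$ with $(\lambda I-A_1)X-B_1U=I$. For small $\epsilon>0$, let
\[
x_\epsilon=(I+\epsilon X)^{-1}x_1,\qquad u_\epsilon=u-\epsilon Ux_\epsilon.
\]
Then $x_\epsilon=x_1-\epsilon Xx_\epsilon$, so \eqref{eq:eig} gives
\[
(\lambda I-A_1)x_\epsilon-B_1u_\epsilon=-\epsilon x_\epsilon.
\]
As $\lambda+\epsilon$ is not an eigenvalue of $A_1$, it follows that $C_1x_\epsilon=G_1(\lambda+\epsilon)u_\epsilon$. Hence, by \eqref{eq:sign1},
\begin{equation}\label{eq:power}
\re[(\lambda+\epsilon)\,u_\epsilon^*C_1x_\epsilon]\geq0.
\end{equation}

Let $\epsilon\to0$, so that $u_\epsilon^*C_1x_\epsilon\to u^*y$. If $\lambda\neq0$, we obtain
\[
0\leq\re[\lambda u^*y]=\re[\bar\lambda\,y^*G_2(\lambda)y],
\]
which contradicts \eqref{eq:sign2}. If $\lambda=0$, we first divide \eqref{eq:power} by $\epsilon$ and obtain $0\leq\re[u^*y]=y^*G_2(0)y$, which contradicts $G_2(0)<0$. Therefore $\breve A$ is Hurwitz.
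\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{mabrok2011}. The nonsingularity assumed there is a consequence of the other assumptions, because the Schur complement formula gives
\[
\det(A_2)\det(A_1+B_1G_2(0)C_1)=\det(\breve A)\neq0.
\]
\end{remark}

\begin{remark}
In \cite{mabrok2011}, an eigenvalue $j\omega\neq0$ is excluded by showing that $\det(I-G_1(j\omega)G_2(j\omega))\neq0$. This expression is undefined at a pole of $G_1(s)$. Such poles receive a separate argument in \cite[Lemma 6]{lanzon2017} (see also \cite{addendum}) and in the proof of \cite[Theorem 8]{khong2018}. They need none above, since the proof of Theorem \ref{thm:main} evaluates $G_1(s)$ only at $\lambda+\epsilon$.
\end{remark}

\begin{remark}
Lemma \ref{lem:signs} shows that $sG_1(s)$ and $-G_2(s)/s$ are PR. The usual passivity theorem \cite{brogliato} does not apply to this pair, because the first need not be strictly PR and the second has a pole at the origin. The extension in \cite{joshi} admits such a pole provided it is not a transmission zero of the other system. That proviso can fail here, for instance when there is free body motion in only some channels. Working with an eigenvector of the original loop avoids this restriction.
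\end{remark}

\section{Illustrative Example}
\label{sec:example}

Consider a plant with an integrator and an undamped mode, together with the controller used in \cite{mabrok2011}:
\[
G_1(s)=\frac1s+\frac{1}{s^2+1},\qquad G_2(s)=\frac{1}{s+3}-1.
\]
The plant is NI, since $j(G_1(j\omega)-G_1(j\omega)^*)=2/\omega$, $K_0=1/2$ at $s=j$, and $R=0$. The controller is SNI with $G_2(0)=-2/3$. For $v=1$, the functions in the proof of Lemma \ref{lem:signs} are
\[
f_1(s)=1+\frac{1/2}{s-j}+\frac{1/2}{s+j},\quad
f_2(s)=\frac{2/3}{s}+\frac{1/3}{s+3},
\]
and the signs of their real parts can be read off term by term. Theorem \ref{thm:main} shows that the loop is internally stable. As a check, the characteristic polynomial of $\breve A$ is $s^4+4s^3+4s^2+6s+2$, whose Routh array has the positive first column $1,\ 4,\ 5/2,\ 14/5,\ 2$.

\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof that a strictly proper NI system in positive feedback with an SNI system of negative definite DC gain is internally stable. The minimum principle carries the two frequency conditions into the right half plane, where no closed-loop eigenvector can satisfy both. Controllability extends this contradiction to the imaginary axis, including the origin.

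\end{document}
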